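# Dimension-free off-policy evaluation for noiseless linear rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation when the actions form an arbitrary compact subset of $\mathbb R^d$. Each reward is a bounded inner product of the action with an unobserved random vector, with no further noise. For every action set, logging policy and sample size $n$, we bound the minimax error from both sides using a coverage coefficient $\kappa$ and a type constant $T_n$. Up to powers of $\log n$, and capped at one, the error lies between $\max\{T_n,\sqrt\kappa\}/\sqrt n$ and $T_n\sqrt{\kappa/n}$. Both ends are attained. For convex sets with the origin in their interior and optimally chosen logging, we then determine exactly when the sample complexity is independent of the dimension. This happens if and only if the reward norms embed with bounded distortion into $L_p$ for some $p>1$. The minimax rate is then $n^{-(1-1/p^\star)+o(1)}$, where $p^\star\le2$ is the supremum of such $p$. On these sets the pseudoinverse estimator is dimension-free only when the norms are uniformly close to Euclidean.

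## 1 Introduction

Systems that serve ranked lists, allocations or blends of scoring rules have too many actions for importance weighting. Swaminathan et al. [19] showed that a new policy can still be evaluated from logs if the reward is linear in a $d$-dimensional encoding of the action. The coefficients may depend on the context in any way. Under good logging, their *pseudoinverse estimator* (PI) reaches error $\varepsilon$ with $O(d/\varepsilon^2)$ samples. They left open the tight sample complexity when slates are replaced by an arbitrary compact convex set, as in linear bandits.

With reward noise of constant size, the shape of the set does not matter: a Kiefer–Wolfowitz design [9] gives the optimal order $d/\varepsilon^2$. The work from which PI originates [2, 3] uses a different model, in which all randomness enters through the reward vector. That model also describes deterministic metrics such as NDCG, and it is the one we study. Here the shape matters a great deal. On the unit ball of $\ell_4^d$, one logging policy allows every target to be evaluated with error $4n^{-1/4}$ in every dimension. PI has no such guarantee under any logging policy. On the matrix analogue of the same ball, no estimator has one.

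Within this model, our results are as follows.

1. **Bounds for all action sets and logging policies.** Two parameters, $T_n$ and $\kappa$, bound the minimax error at every sample size, with no other dependence on the dimension (Theorem 1). The bounds match up to logarithms when either parameter is bounded. In general they determine the effective variance up to a square.
2. **A characterization of dimension-free evaluation.** For convex sets with the origin in their interior, embeddability into $L_p$ decides whether some logging policy allows dimension-free evaluation. It also gives the exact exponent, which an explicit unbiased estimator achieves (Theorem 2).
3. **The limits of PI.** On the same sets, PI is dimension-free under some logging policy exactly when the symmetrized sets are uniformly close to ellipsoids (Theorem 3). Its sample complexity can therefore exceed the optimum by an unbounded factor.

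**Related work.** Later work on slates adds control variates to PI [20] or learns abstractions of slates [10]. Minimax bounds for off-policy evaluation are known for unstructured rewards [21] and for linear function approximation [5]. The closest work in our model is by Shamir [18]. He showed that queries near the origin reduce variance, proved lower bounds for particular domains, and observed that finitely supported priors give no hardness on continuous domains.

The minimax risk for a linear functional is governed by a modulus of continuity over pairs of distributions [4, 16]. Our lower bounds also test such pairs, and the difficulty lies in relating them to geometry. Characterizations by embeddings or factorizations are known for distance sketches [1] and local privacy [6]. Stable measurements come from sketching [8]. Our upper bound adapts the Nikishin–Maurey factorization argument [15], and we use the embedding criterion of Lindenstrauss and Pełczyński [14].

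## 2 Setting and notation

An *action set* is a compact set $S$ that spans $\mathbb R^d$ (otherwise, pass to its span). It defines the *reward norm* and its unit ball,
$$\|\phi\|:=\max_{s\in S}|\langle\phi,s\rangle|,\qquad B:=\{\phi:\|\phi\|\le1\}.$$
We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. Contexts lie in a countable set. Rounds are independent, and in each round:

1. a context $x$ and a hidden vector $\phi\in B$ are drawn from an unknown joint distribution $D$;
2. an action $s\in S$ is drawn from a known logging policy $\mu(\cdot\mid x)$, independently of $\phi$ given $x$;
3. the triple $(x,s,r)$ is recorded, where $r=\langle\phi,s\rangle$.

**Example 1 (Slates).** Let $S$ consist of the indicator vectors of slates with $\ell$ slots. Some vector $e$ then satisfies $\langle e,s\rangle=1$ on $S$, and we say that $S$ has an *intercept*. Additive noise that does not depend on the action can be modeled on any set by appending an intercept [18].

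**Example 2 (Changes to a baseline).** Let $s$ be a continuous adjustment to a production system, and let $r$ be the resulting lift. If small adjustments are allowed in all directions, then $S$ has the origin in its interior. We call a compact convex set with this property a *body*.

### 2.1 Off-policy evaluation

A target policy $\pi$ has mean action $q_x:=\mathbb E_\pi[s\mid x]$ and value $V(\pi):=\mathbb E_D\langle\phi,q_x\rangle$. The minimax errors from $n$ records are
$$R_n(S,\mu):=\sup_\pi\inf_{\hat V}\sup_D\mathbb E|\hat V-V(\pi)|,\qquad R_n^\star(S):=\inf_\mu R_n(S,\mu).$$
Thus the estimator may depend on the target, but the logging policy may not.

With $\Gamma_x:=\mathbb E_\mu[ss^T\mid x]$, PI is the average of $r_i\,q_{x_i}^T\Gamma_{x_i}^\dagger s_i$. Its error is at most $\sigma/\sqrt n$ [19], where $\sigma^2:=\sup_x\max_{q\in S}q^T\Gamma_x^{-1}q$. Averaging over $q\sim\mu(\cdot\mid x)$ shows that $\sigma^2\ge d$, so this guarantee always depends on the dimension.

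## 3 Our approach

The logs can conceal a policy's value in two ways. Gaussian variation of $\phi$ can mask a shift in its mean. Alternatively, many rare kinds of user can each carry a bias, and the biases can add up. We introduce one parameter for each effect, and show that evaluation is easy when both are small.

### 3.1 Coverage and type

The *coverage coefficient* $\kappa\in[1,\infty]$ is the least constant such that
$$\mathbb E_\mu\!\left[\frac{\langle v,s\rangle^2}{s^T\Sigma s}\,\Big|\,x\right]\ge\frac{\|v\|^2}{\kappa\,\mathbb E\|G_\Sigma\|^2}\tag{1}$$
for all $x$, all $v$ and all positive definite $\Sigma$. Here $G_\Sigma\sim N(0,\Sigma)$ and $0/0=0$. Since $s^T\Sigma s\le\mathbb E\|G_\Sigma\|^2$, we have $\kappa\le\sigma^2$. If $S$ has an intercept, letting $\Sigma\to ee^T$ gives $\kappa=\sigma^2$. Without an intercept, $\kappa$ can stay bounded as $d$ grows.

The *type constant* $T_n$ is the least constant such that
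$$\mathbb E\Big\|\sum_{i=1}^n\epsilon_iy_i\Big\|^2\le T_n^2\sum_{i=1}^n\|y_i\|^2$$
for all $y_1,\dots,y_n$, where the $\epsilon_i$ are independent uniform signs. This is a standard quantity in Banach space theory, and it depends only on $S$. It is nondecreasing in $n$ and lies in $[1,\sqrt n]$. Grouping the sum into blocks shows that $T_{mn}\le T_mT_n$.

### 3.2 Minimax analysis

Fix a context, and let $b$ be a positive function on $S$ with $|s|/b(s)$ bounded. Weighted least squares gives the *reweighted PI weights*
$$w_b(s):=\frac{q^TJ_b^{-1}s}{b(s)^2},\qquad J_b:=\mathbb E_\mu\!\left[\frac{ss^T}{b(s)^2}\right].\tag{2}$$
They satisfy $\mathbb E_\mu[w_b(s)s]=q$, so $w_b(s)r$ is unbiased. PI is the case $b\equiv1$.

**Theorem 1.** *For every action set $S$, logging policy $\mu$ and $n\ge2$,*
$$c\min\left\{1,\frac{\max\{T_n,\sqrt\kappa\}}{\sqrt{n\ln n}}\right\}\le R_n(S,\mu)\le C(\ln n)^4\,\frac{T_n\sqrt\kappa}{\sqrt n}.$$
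*The upper bound is achieved either by the constant $0$, or by an unbiased estimator whose weights in each context are a convex combination of weights of the form (2).*

The proof is in Appendices A and B. It identifies the dimension-free problems for any given logging policies.

**Corollary 1.** *Over any family of pairs $(S,\mu)$, we have $\sup R_n\to0$ if and only if $\sup\kappa<\infty$ and $\sup T_m<\sqrt m$ for some $m$. In that case $R_n$ equals $T_n/\sqrt n$ for every member and every $n\ge2$, up to powers of $\ln n$ and a constant depending on the family.*

In this regime the action set alone determines the learning curve, and the logging policy affects only the constant.

### 3.3 Dimension-free evaluation on convex bodies

We now optimize the logging policy. Let $c_p(S)$ be the infimum of those $\gamma$ for which some linear map $A$ from $\mathbb R^d$ to an $L_p$ space satisfies
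$$\|\phi\|\le\|A\phi\|_p\le\gamma\|\phi\|\quad\text{for all }\phi.\tag{3}$$
In particular, $c_2(S)$ is the Banach–Mazur distance from $\operatorname{conv}(S\cup-S)$ to an ellipsoid. For a nonempty family $\mathcal S$ of bodies of any dimensions, let $R_n^\star(\mathcal S):=\sup_{S\in\mathcal S}R_n^\star(S)$ and
$$p^\star:=\sup\Big\{p\in(1,2]:\sup_{S\in\mathcal S}c_p(S)<\infty\Big\},$$
with $p^\star:=1$ if this set is empty.

**Theorem 2.** *Every body satisfies $R_n^\star(S)\le4c_p(S)\,n^{-(1-1/p)}$ for all $p\in(1,2]$. For every family $\mathcal S$ of bodies:*

1. *if $p^\star=1$, then $R_n^\star(\mathcal S)\ge1/92$ for all $n$;*
2. *if $p^\star>1$, then $R_n^\star(\mathcal S)=n^{-(1-1/p^\star)+o(1)}$.*

So a dimension-free error below $1/92$, achieved by any method at any one sample size, already implies a polynomial rate.

The estimator behind the upper bound is explicit. Given $A$ as in (3), there is a $p$-stable random vector $z$ with $\mathbb Ee^{i\langle\phi,z\rangle}=\exp(-\|A\phi\|_p^p)$ [17]. We log the action $s=\delta z/(1+|z|)$, where $S$ contains the centered Euclidean ball of radius $\delta$. The record $(s,r)$ determines both $z$ and $\langle\phi,z\rangle$. Let $a_p:=\mathbb E|\theta|$, where $\mathbb Ee^{it\theta}=e^{-|t|^p}$. The *saturated PI estimator* is
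$$\hat V:=\frac1n\sum_{i=1}^n\frac2{a_p}\tanh(\langle u_{x_i},z_i\rangle)\,\langle\phi_i,z_i\rangle,\qquad u_x\in\arg\min_u\Big\{\frac2{a_p}\mathbb E\ln\cosh\langle u,z\rangle-\langle u,q_x\rangle\Big\}.\tag{4}$$
PI solves the same problem with a square in place of $\ln\cosh$. The change makes the weights bounded, and also nonlinear in the target. Appendix C proves Theorem 2.

### 3.4 Limits of the pseudoinverse estimator

Let $R_n^{\rm PI}(S)$ be the worst-case error of PI over $\pi$ and $D$, minimized over $\mu$.

**Theorem 3.** *Every body satisfies $R_n^{\rm PI}(S)\le c_2(S)\sqrt{3/n}$. If $c_2$ is unbounded on a family $\mathcal S$ of bodies, then $\sup_{S\in\mathcal S}R_n^{\rm PI}(S)\ge c$ for all $n$.*

The reason is that PI is bilinear in the target and the reward vector. It therefore also solves the problem with their roles exchanged, and Theorem 2 applies to both the norm and its dual (Appendix D).

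## 4 Applications

**Example 3 ($\ell_\beta$ balls).** For $2\le\beta<\infty$, the reward norm is that of $\ell_p^d$ with $1/p+1/\beta=1$. Stable logging gives error at most $4n^{-1/\beta}$, so by Corollary 1 its $\kappa$ is bounded in terms of $\beta$. Since $T_n\asymp\min\{n,d\}^{1/2-1/\beta}$, the minimax error is
$$\min\big\{n^{-1/\beta},\ d^{1/2-1/\beta}n^{-1/2}\big\},$$
up to powers of $\ln n$ and constants depending on $\beta$. For $\beta>2$ we have $c_2=d^{1/2-1/\beta}$, so PI is not dimension-free. No estimator is dimension-free for $\beta=\infty$, where $T_n=\sqrt n$ for $d\ge n$. The same holds for $\beta<2$, because the reward norms have unbounded cotype 2 constants, while $L_p$ has cotype 2 for $p\le2$.

**Example 4 (Matrix actions).** Let $S$ be the Schatten-$\beta$ ball of $m\times m$ matrices. Let $g,h$ be independent standard Gaussian vectors, and let $G$ be a standard Gaussian matrix. For $p\in[1,2]$ and any matrix $s$, both $\langle gh^T,s\rangle$ and $\langle G,s\rangle$ have $L_p$ norm of order $\|s\|_F$. Hence $\mathbb E\|A(gh^T)\|_p^p\asymp\mathbb E\|AG\|_p^p$ for every $A$. The reward norms of $gh^T$ and $G$ are of order $m$ and $m^{3/2-1/\beta}$, so $c_p\ge c\,m^{|1/2-1/\beta|}$. Dimension-free evaluation is thus possible only for $\beta=2$.

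**Example 5 (Both ends of Theorem 1).** With an intercept, $\kappa=\sigma^2$, so PI meets the lower bound up to $\sqrt{\ln n}$ once $n\ge\sigma^2$. This includes product slate spaces with at least two actions per slot, where $T_n\ge\sqrt\ell$ for $n\ge\ell$.

For the other end, take Example 3 with $2<\beta<\infty$. Use stable logging with probability $\rho$, and the action $0$ otherwise. Then $\kappa\asymp_\beta1/\rho$. For $\rho n\ge d\ge2$, Lemma 2 below gives $R_n\ge cT_n/\sqrt{\rho n\ln n}$, which meets the upper bound up to logarithms.

Theorem 1 also applies to discrete slates shown side by side. Suppose a slate is a set of $\ell$ out of $m$ items, and we observe the difference between one user's additive utilities for two slates. Then $S=\{\mathbf 1_I-\mathbf 1_{I'}:|I|=|I'|=\ell\}$.

**Proposition 1.** *For this action set, if $1\le\ell\le m/2$ and $n\ge\ell+m/\ell$, then*
$$c\sqrt{\frac{\ell+m/\ell}{n\ln n\ln m}}\le R_n^\star(S)\le C\sqrt{\frac{\ell+m/\ell}n}.$$

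When one slate is shown at a time, $\kappa=\sigma^2\ge m$ under every logging policy. Comparisons therefore give a quadratic saving at $\ell=\sqrt m$. The proof is in Appendix E.

## 5 Discussion

For noiseless linear rewards, the cost of off-policy evaluation is controlled by coverage and type. On bodies, dimension-free evaluation is equivalent to an embedding into $L_p$ with $p>1$, and PI covers only the case $p=2$.

The results have three limits. The dimension-free rates need exact linearity, since an unknown intercept already forces $\kappa\ge d$. When $T_n$ and $\kappa$ are both large, Theorem 1 leaves a gap, and Example 5 shows that closing it requires a further parameter. Finally, the weights in Theorem 1 come from a minimax argument, and we do not give an efficient algorithm for them.

## Appendix A. Proof of Theorem 1: lower bound

Both constructions use a single context, which we omit from the notation. Suppose two laws on $B$ have means $\pm\bar\phi$, and their $n$-record distributions are within total variation $1/2$. Let the target play an action $q$ with $|\langle\bar\phi,q\rangle|=\|\bar\phi\|$. The two values differ by $2\|\bar\phi\|$, so the two expected errors of any estimator sum to at least $\|\bar\phi\|$. Hence
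$$R_n\ge\|\bar\phi\|/2.\tag{5}$$

**Lemma 1.** *With $\lambda:=1+\sqrt{2\ln(8n)}$, we have $R_n\ge\min\{1/4,\ \sqrt{\kappa/n}/(16\lambda)\}$.*

*Proof.* Let $0<\kappa'<\kappa$. Choose a context, a vector $v$ with $\|v\|=1$, and a Gaussian $G=G_\Sigma$ with $\mathbb E\|G\|^2=1$, such that $\mathbb E_\mu[\langle v,s\rangle^2/s^T\Sigma s]\le1/\kappa'$. Set
$$\eta:=\min\Big\{\frac12,\frac{\sqrt{\kappa'/n}}{8\lambda}\Big\},\qquad\phi^\pm:=\pm\eta v+\frac{G\,\mathbf 1\{\|G\|\le\lambda\}}{2\lambda}.$$
These vectors lie in $B$ and have means $\pm\eta v$.

Without the indicator, the rewards are conditionally Gaussian. The KL divergence between the two $n$-record laws is then at most $8n\eta^2\lambda^2/\kappa'\le1/8$, so their total variation is at most $1/4$ by Pinsker's inequality. Gaussian concentration [13] gives $\Pr(\|G\|>1+t)\le e^{-t^2/2}$. Restoring the indicator therefore moves each law by at most $1/8$. Apply (5) and let $\kappa'\to\kappa$. ∎

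**Lemma 2.** *Let $\rho:=\mu(s\ne0\mid x)$ for some context $x$. If an integer $M\ge1$ satisfies $M\ge32\rho n\ln(2eM)$, then $R_n\ge T_M/(46\sqrt M)$.*

*Proof.* Take $y_1,\dots,y_M$ attaining $T_M$ with $\sum_i\|y_i\|^2=1$, and discard any zero vectors. Put $\omega_i:=\|y_i\|^2$ and $v_i:=y_i/\|y_i\|$. For a sign vector $\epsilon$, let $u_i:=\epsilon_i/\sqrt{M\omega_i}$. By Cauchy–Schwarz, $h:=\sum_i\omega_i|u_i|\le1$.

Draw an index $I$ and a scalar $g\in[-1,1]$ from the probability density
$$(i,g)\mapsto\tfrac14\,\omega_i\,\big(2-h+|u_i|+u_i\operatorname{sign}g\big).$$
Independently, let $Z:=\frac1M\sum_kg_kv_k$ with the $g_k$ independent and uniform on $[-1,1]$. Let $P_\epsilon$ be the law of $\phi:=(gv_I+Z)/2\in B$. Its mean is
$$\frac18\sum_i\omega_iu_iv_i=\frac1{8\sqrt M}\sum_i\epsilon_iy_i.\tag{6}$$

We show that no action distinguishes $P_\epsilon$ from $P_{-\epsilon}$ well for a typical $\epsilon$. Fix $s$, and put $a_i:=\langle v_i,s\rangle$ and $a:=\max_i|a_i|$. If $a=0$, the reward is zero under both laws, so assume $a>0$. For $g$ uniform on $[-1,1]$, let $f_i$ be the density of $a_ig+\langle Z,s\rangle$. Let $k_i$ be the density of the signed measure $\mathbb E[\operatorname{sign}(g)\mathbf 1\{a_ig+\langle Z,s\rangle\in\cdot\}]$, so that $|k_i|\le f_i$.

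Each $f_i$ is a convolution of centered uniform laws. It is therefore symmetric and log-concave, which gives $f_i(t)\le1/(2|t|)$. It vanishes outside $[-2a,2a]$. It is also at most $M/(2a)$, because one summand of $\langle Z,s\rangle$ is uniform on $[-a/M,a/M]$. Thus
$$\int\max_if_i\le2\int_0^{2a}\min\Big\{\frac M{2a},\frac1{2t}\Big\}\,dt=\ln(2eM).$$

Under $P_{\pm\epsilon}$, the density of $2r$ is $F_\pm=\frac12\sum_i\omega_i[(2-h+|u_i|)f_i\pm u_ik_i]$. Hence
$$F_++F_-\ge\sum_i\omega_if_i,\qquad F_+-F_-=\frac1{\sqrt M}\sum_i\epsilon_i\sqrt{\omega_i}\,k_i.$$
The squared Hellinger distance $H_\epsilon^2(s):=\int(\sqrt{F_+}-\sqrt{F_-})^2$ is at most $\int(F_+-F_-)^2/(F_++F_-)$. Averaging over the signs gives
$$\mathbb E_\epsilon H_\epsilon^2(s)\le\frac1M\int\frac{\sum_i\omega_ik_i^2}{\sum_i\omega_if_i}\le\frac1M\int\max_if_i\le\frac{\ln(2eM)}M.$$

The variable $N:=\|\sum_i\epsilon_iy_i\|$ satisfies $\mathbb EN^2\le2(\mathbb EN)^2$ [12]. By the Paley–Zygmund inequality, $N\ge T_M/(2\sqrt2)$ with probability at least $1/8$. Some $\epsilon$ in this event therefore has
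$$\mathbb E_\mu H_\epsilon^2(s)\le\frac{8\rho\ln(2eM)}M\le\frac1{4n}.$$
For this $\epsilon$, the $n$-record total variation is at most $(n\,\mathbb E_\mu H_\epsilon^2)^{1/2}\le1/2$. Now (5) and (6) give $R_n\ge T_M/(32\sqrt{2M})\ge T_M/(46\sqrt M)$. ∎

Let $M(n)$ be the least power of two with $M\ge32n\ln(2eM)$. For $n\ge2$ we have $n\le M(n)\le Cn\ln n$. Since $T_{M(n)}\ge T_n$, the two lemmas prove the lower bound.

## Appendix B. Proof of Theorem 1: upper bound

Assume $\kappa<\infty$ and fix a context. Define
$$L:=2+2\ln(18\kappa),\qquad\tau_j:=2^{-j/2}T_{2^j},\qquad\Lambda_j:=(j+1)^2\,2^j\tau_j\qquad(j\ge0).$$
Then $\tau_j\le1$ and $\tau_{i+j}\le\tau_i\tau_j$. The sequence $\Lambda_j$ increases from $\Lambda_0=1$, and $\Lambda_j^2\ge2^j$.

The next lemma converts coverage against Gaussian reward vectors into coverage against an arbitrary distribution. It finds a scale for each action that controls the reward tails while keeping every direction visible.

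**Lemma 3.** *There is $\delta>0$ with the following property. For every probability measure $P$ on $B$, there is a positive function $b$ on $S$ with $b(s)\ge\delta|s|$ such that*
$$\mathbb E_{\phi\sim P}\min\Big\{\frac{\langle\phi,s\rangle^2}{b(s)^2\Lambda_j^2},1\Big\}\le L2^{-j}\quad\text{for all }s\in S,\ j\ge0,\tag{7}$$
$$\mathbb E_\mu\min\Big\{\frac{\langle v,s\rangle^2}{b(s)^2},1\Big\}\ge\frac1{72\kappa}\quad\text{whenever }\|v\|=1.\tag{8}$$

*Proof.* Choose $\delta$ with $\mathbb E\|G_{\delta^2I}\|^2\le1/9$. Set $b(0):=1$. For $s\ne0$, let $b(s)$ be the least $b\ge\delta|s|$ that satisfies (7) for all $j$. This minimum exists, because the left side of (7) is continuous and nonincreasing in $b$, and every $b\ge1$ satisfies (7).

Draw $\phi_1,\phi_2,\dots$ independently from $P$, and form the random matrix
$$\Sigma:=\delta^2I+\sum_{j\ge0}\Lambda_j^{-2}\sum_{i\le2^j}\phi_i\phi_i^T.$$
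The inequality defining $T_m$ also holds with standard Gaussians in place of signs, as one sees by conditioning on their absolute values. So for $\|v\|=1$ and every realization of $\Sigma$, the triangle inequality gives
$$\big(\mathbb E\|G_{\Sigma+vv^T}\|^2\big)^{1/2}\le\tfrac13+\sum_{j\ge0}(j+1)^{-2}+1<3.$$
By (1), every realization satisfies
$$\mathbb E_\mu\frac{\langle v,s\rangle^2}{s^T\Sigma s+\langle v,s\rangle^2}\ge\frac1{9\kappa}.\tag{9}$$

We claim that for each fixed $s\ne0$,
$$\Pr\big(s^T\Sigma s<b(s)^2/4\big)\le\frac1{18\kappa}.$$
If $b(s)=\delta|s|$, the event is empty. Otherwise $b(s)/2$ violates (7) for some $j$. The variables
$$Y_i:=\min\Big\{\frac{4\langle\phi_i,s\rangle^2}{b(s)^2\Lambda_j^2},1\Big\},\qquad i\le2^j,$$
are then independent, lie in $[0,1]$, and have total mean greater than $L$. The event implies $\sum_iY_i<1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, its probability is at most $e\,\mathbb Ee^{-\sum_iY_i}\le e^{1-L/2}=1/(18\kappa)$. This proves the claim.

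Averaging (9) over $\Sigma$ and using the claim gives
$$\frac1{9\kappa}\le4\,\mathbb E_\mu\min\Big\{\frac{\langle v,s\rangle^2}{b(s)^2},1\Big\}+\frac1{18\kappa},$$
which is (8). ∎

*Proof of the upper bound.* Let $k:=\lfloor\log_2n\rfloor$. If $\kappa>n$ or $\tau_k>1/2$, then $T_n\sqrt{\kappa/n}\ge8^{-1/2}$, and the constant estimator $0$ suffices. Otherwise $L\le C\ln n$. Moreover $\tau_j\le2^{1-i}\tau_k$ for $ik\le j<(i+1)k$ and $i\ge1$, so
$$U:=\sum_{j\ge k}2^{-j}\Lambda_j\le k^3\tau_k\sum_{i\ge1}(i+1)^22^{1-i}\le C(\ln n)^3\frac{T_n}{\sqrt n}.\tag{10}$$

Let $\Psi$ be the convex function equal to $y^2$ for $|y|\le1$ and to $2|y|-1$ otherwise. Put $K:=\sqrt{72\kappa}$ and $\Theta:=8nKLU$. For a target mean $q\in\operatorname{conv}S$, consider
$$F(w,P):=n\,\mathbb E_{\phi\sim P}\,\mathbb E_\mu\,\Psi\big(w(s)\langle\phi,s\rangle/\Theta\big).$$

*Weights for a given $P$.* Take $b$ from Lemma 3. By (8), $v^TJ_bv\ge\|v\|^2/K^2\ge\langle v,q\rangle^2/K^2$ for all $v$. Therefore
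$$\mathbb E_\mu[w_b^2b^2]=q^TJ_b^{-1}q\le K^2.$$
For fixed $s$ and $r=\langle\phi,s\rangle$, (7) gives
$$\mathbb E_P\big[r^2\mathbf 1\{|r|\le b\Lambda_k\}\big]\le b^2\Lambda_k^2L2^{-k}\le b^2nLU^2,$$
$$\mathbb E_P\big[|r|\mathbf 1\{|r|>b\Lambda_k\}\big]\le b\sum_{j\ge k}\Lambda_{j+1}L2^{-j}\le2bLU.$$
Apply $\Psi(y)\le y^2$ on the first event and $\Psi(y)\le2|y|$ on the second. This yields
$$F(w_b,P)\le\frac{n^2K^2LU^2}{\Theta^2}+\frac{4nKLU}\Theta\le\frac1{64}+\frac12.$$

*One weight for all $P$.* Let $W$ be the convex hull of the weights $w_b$ just constructed. Every $w\in W$ has $|w(s)||s|$ bounded and satisfies $\mathbb E_\mu[w(s)s]=q$. The function $F$ is convex in $w$. It is affine and weakly continuous in $P$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem [7] gives $\inf_w\max_PF=\max_P\inf_wF$. Hence some $w\in W$ has $F(w,P)\le1$ for every $P$.

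*The error.* Choose such a weight $w_x$ in each context, and let $Y_i:=w_{x_i}(s_i)r_i$. The $Y_i$ are i.i.d. with mean $V(\pi)$, and $n\,\mathbb E\Psi(Y_1/\Theta)\le1$. Splitting at $|Y_i|=\Theta$ gives
$$\mathbb E\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\big(n\,\mathbb E[Y_1^2\mathbf 1\{|Y_1|\le\Theta\}]\big)^{1/2}+2n\,\mathbb E\big[|Y_1|\mathbf 1\{|Y_1|>\Theta\}\big]\le3\Theta.$$
The sample mean thus has error at most $24KLU$, and (10) completes the proof. ∎

*Proof of Corollary 1.* If $\sup R_n<1/92$ for some $n$, then Lemma 1 bounds $\kappa$ uniformly, and Lemma 2 gives $T_M\le\sqrt M/2$ for $M=M(n)$. Conversely, suppose $\sup T_m<\sqrt m$. Submultiplicativity makes $T_n/\sqrt n$ decay polynomially, uniformly over the family. Theorem 1 then gives the remaining claims. ∎

## Appendix C. Proof of Theorem 2

### C.1 The saturated estimator

Let $A$ satisfy (3). Then $\mathbb E|\langle u,z\rangle|=a_p\|Au\|_p\ge a_p\|u\|$. Since $\ln\cosh t\ge|t|-\ln2$ and $\langle u,q_x\rangle\le\|u\|$, the objective in (4) is at least $\|u\|$ minus a constant. It therefore has a minimizer. It is differentiable because $\mathbb E|z|<\infty$, so at the minimizer
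$$\frac2{a_p}\,\mathbb E\big[\tanh(\langle u_x,z\rangle)\,z\big]=q_x.$$
Hence $\hat V$ is unbiased.

The $i$th summand in (4) can be written as $\xi_i\theta_i$, where $\theta_i:=\langle\phi_i,z_i\rangle/\|A\phi_i\|_p$ and $|\xi_i|\le2\gamma/a_p$. The $\theta_i$ are independent copies of $\theta$. (When $\phi_i=0$, take a fresh copy and $\xi_i=0$.) Symmetrize, and then apply the contraction principle [13] conditionally on the data:
$$\mathbb E|\hat V-V(\pi)|\le\frac2n\,\mathbb E\Big|\sum_i\epsilon_i\xi_i\theta_i\Big|\le\frac{4\gamma}{na_p}\,\mathbb E\Big|\sum_i\epsilon_i\theta_i\Big|=4\gamma\,n^{1/p-1}.$$
Letting $\gamma\to c_p(S)$ proves the first claim.

### C.2 From estimators to embeddings

The next lemma is a form of the criterion in [14].

**Lemma 4.** *If $0<\gamma<c_p(S)$, then there are distributions $P,Q$ on $\{\phi:\|\phi\|=1\}$ such that $\gamma^p\,\mathbb E_{v\sim Q}|\langle v,s\rangle|^p\le\mathbb E_{\phi\sim P}|\langle\phi,s\rangle|^p$ for all $s\in\mathbb R^d$.*

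*Proof.* As $P$ and $Q$ vary, the functions $s\mapsto\mathbb E_P|\langle\phi,s\rangle|^p-\gamma^p\,\mathbb E_Q|\langle v,s\rangle|^p$ form a convex set of continuous functions on the Euclidean sphere. Suppose none is strictly positive. Separating this set from the open cone of strictly positive functions gives a probability measure $\nu$ under which all of them have nonpositive integral. Taking $P$ and $Q$ to be point masses,
$$0<\max_{\|\phi\|=1}\int|\langle\phi,s\rangle|^p\,d\nu\le\gamma^p\min_{\|v\|=1}\int|\langle v,s\rangle|^p\,d\nu.$$
So $\phi\mapsto\langle\phi,\cdot\rangle\in L_p(\nu)$ has distortion at most $\gamma$, a contradiction. ∎

**Lemma 5.** *Let $M=M(n)$ and $\alpha>0$, and suppose $R_n(S,\mu)<M^{-\alpha}/46$. For every $p\in(1,2]$ with $1-1/p<\alpha$, the distortion $c_p(S)$ is bounded in terms of $n,\alpha,p$ only.*

*Proof.* Lemma 1 gives $\kappa\le16\lambda^2n$. Lemma 2 gives $\tau_{\log_2M}\le M^{-\alpha}$, and submultiplicativity then gives $\tau_j\le M^\alpha2^{-\alpha j}$ for all $j$. Because $p(1-\alpha)<1$, the quantity
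$$E:=1+L\sum_{j\ge0}\Lambda_{j+1}^p2^{-j}$$
is bounded in terms of $n,\alpha,p$.

Let $0<\gamma<c_p(S)$. Take $P,Q$ from Lemma 4, and take $b$ from Lemma 3 for this $P$ and any context. By (7), $P(|\langle\phi,s\rangle|>b(s)\Lambda_j)\le L2^{-j}$. Summing over the levels gives $\mathbb E_P|\langle\phi,s\rangle|^p\le E\,b(s)^p$. Now average (8) over $v\sim Q$, and use $\min\{t^2,1\}\le|t|^p$:
$$\frac1{72\kappa}\le\mathbb E_\mu\,\mathbb E_Q\frac{|\langle v,s\rangle|^p}{b(s)^p}\le\frac E{\gamma^p}.$$
Hence $c_p(S)^p\le72\kappa E$. ∎

*Proof of Theorem 2, parts 1 and 2.* Suppose $R_n^\star(\mathcal S)<1/92$ for some $n$. Every $S\in\mathcal S$ then has a logging policy to which Lemma 5 applies with $\alpha=1/\log_2M(n)$. So $p^\star>1$, which proves part 1.

In part 2, the upper bound follows from Section C.1. If $p^\star=2$, the lower bound follows from Theorem 1 and $T_n\ge1$. Let $p^\star<2$, and suppose that $R_n^\star(\mathcal S)\le n^{-\alpha'}$ for infinitely many $n$, where $\alpha'>1-1/p^\star$. Choose $\alpha\in(1-1/p^\star,\alpha')$. Since $M(n)\le Cn\ln n$, one such $n$ satisfies $R_n^\star(\mathcal S)<M(n)^{-\alpha}/46$. Lemma 5 then bounds $c_p$ on $\mathcal S$ for some $p>p^\star$, a contradiction. ∎

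## Appendix D. Proof of Theorem 3

*Upper bound.* When $\Gamma$ is invertible, PI is invariant under linear changes of coordinates. We may therefore assume $\|\phi\|\le|\phi|\le c_2(S)\|\phi\|$, which implies $|q|\le1$ on $S$. Log a small fixed multiple of a uniform Euclidean unit vector $u$. A summand of PI equals $d\langle q,u\rangle\langle\phi,u\rangle$. Its second moment is
$$\frac d{d+2}\big(|q|^2|\phi|^2+2\langle q,\phi\rangle^2\big)\le3c_2(S)^2,$$
which gives the bound.

For the converse we need to combine summands with different laws.

**Lemma 6.** *Let $Y_1,\dots,Y_n$ be independent and integrable, and let $a>0$. Suppose that for each $i$, the centered sum of $n$ independent copies of $Y_i$ has $L_1$ norm at most $a$. Then $\mathbb E|\sum_i(Y_i-\mathbb EY_i)|\le7a$.*

*Proof.* Let $\psi_i\in[0,1]$ be the characteristic function of $Y_i$ minus an independent copy. Then $\psi_i^n$ is the characteristic function of a symmetric variable with $L_1$ norm at most $2a$. For $0\le t\le1/(4a)$, this gives $1-\psi_i^n(t)\le2at\le1/2$, and hence
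$$1-\psi_i\le-\ln\psi_i\le\tfrac2n(1-\psi_i^n).$$
Symmetrize, and use the identity $\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos tY)\,t^{-2}\,dt$:
$$\mathbb E\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\frac2\pi\int_0^{1/(4a)}\frac{\sum_i(1-\psi_i)}{t^2}\,dt+\frac2\pi\int_{1/(4a)}^\infty\frac{dt}{t^2}\le4a+\frac{8a}\pi\le7a.\qquad∎$$

*Lower bound.* Suppose $\sup_{S\in\mathcal S}R_n^{\rm PI}(S)<\varepsilon:=1/2600$ for some $n\ge200^2$. Fix $S$, a logging policy with error below $\varepsilon$, and one context. The matrix $\Gamma$ of this context is invertible. Indeed, a vector of reward norm one in its kernel would give zero rewards, and so error one for some target. Define
$$Y(q,\phi):=\langle q,\Gamma^{-1}s\rangle\langle\phi,s\rangle,$$
which has mean $\langle q,\phi\rangle$. For $q\in S$ and $\phi\in B$, the average of $n$ independent copies has error at most $\varepsilon$. Every $q\in\operatorname{conv}(S\cup-S)$ is a difference of two points of $S$, so for such $q$ the error is at most $2\varepsilon$.

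Now consider the evaluation problem whose action set is the body $B$. Its reward norm is the dual norm, and its reward vectors range over $\operatorname{conv}(S\cup-S)$. Log a small fixed multiple of $\Gamma^{-1}s$. If round $i$ has hidden vector $q_i$ and target mean $\phi_i$, then $Y(q_i,\phi_i)$ can be computed from the record. Apply Lemma 6 conditionally on all pairs $(q_i,\phi_i)$, with $a=2n\varepsilon$. The conditional means are i.i.d. in $[-1,1]$, so
$$R_n^\star(B)\le14\varepsilon+n^{-1/2}<1/92.$$

By Theorem 2, both the reward norms and their duals embed with uniformly bounded distortion into $L_p$ spaces, each family with a fixed exponent in $(1,2]$. The first embedding bounds the cotype 2 constants of the reward norms. The second makes them uniformly isomorphic to quotients of $L_{p'}$ with $2\le p'<\infty$, which bounds their type 2 constants [13]. Kwapień's theorem [11] states that the distance to a Euclidean space is at most the product of these two constants. Hence $c_2$ is bounded on $\mathcal S$.

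If $c_2$ is unbounded, the error is therefore at least $1/2600$ for all $n\ge200^2$. For smaller $n$, we have $R_n^{\rm PI}\ge R_{200^2}^\star\ge c$ by Theorem 1. ∎

## Appendix E. Proof of Proposition 1

The ambient space is the zero-sum subspace of $\mathbb R^m$. The norm $\|\phi\|$ is the sum of the $\ell$ largest entries of $\phi$ minus the sum of the $\ell$ smallest. Let $\mu_0$ be uniform over differences of disjoint slates. By symmetry, its second-moment matrix on this subspace is $\frac{2\ell}{m-1}I$.

*Lower bound.* The vectors $e_{2i-1}-e_{2i}$, for $i\le\ell$, have norm $2$, and each of their signed sums has norm $2\ell$. So $T_n\ge\sqrt\ell$.

Next take $\Sigma=I$ in (1), for which $\mathbb E\|G_\Sigma\|^2\le C\ell^2\ln m$, and average over $v\sim\mu_0$. Each such $v$ has norm $2\ell$. The averaged left side is at most $2\ell/(m-1)$ under every logging policy. Hence $\kappa\ge cm/(\ell\ln m)$, and Theorem 1 gives the bound.

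*Upper bound.* Use PI with $\mu_0$. A summand is $Y=\frac{m-1}{2\ell}\langle q,s\rangle\langle\phi,s\rangle$. By convexity it suffices to bound $\mathbb EY^2$ for $q\in S$.

Subtract a median from all entries of $\phi$, which changes no reward. Any $\ell$ of the numbers $|\phi_i|$ now sum to at most one. It follows that
$$|\phi|^2\le1+m/\ell^2,\qquad\sum_iq_i^2\phi_i^2\le2,\qquad|q|^2\le2\ell.$$
Write $s=\sum_{j\le\ell}\epsilon_j(e_{a_j}-e_{b_j})$, where the $2\ell$ indices are distinct and uniformly random. Averaging first over the signs and then over the indices gives
$$\mathbb E\big[\langle q,s\rangle^2\langle\phi,s\rangle^2\big]\le3\,\mathbb E\Big[\sum_j(q_{a_j}-q_{b_j})^2\sum_k(\phi_{a_k}-\phi_{b_k})^2\Big]\le C\Big(\frac{\ell^2}{m^2}|q|^2|\phi|^2+\frac\ell m\sum_iq_i^2\phi_i^2\Big).$$
In the last step we used $(u-v)^2\le2u^2+2v^2$ and separated products with distinct indices from those with equal indices. Therefore $\mathbb EY^2\le C(\ell+m/\ell)$. ∎
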